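# Approximate k-Steiner Forests via Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the k-Steiner forest problem we are given an undirected graph on $n$ vertices with non-negative edge costs, $d$ vertex pairs called demands, and an integer $k\le d$. We seek a cheapest forest that connects at least $k$ demands. Segev and Segev approximated this problem within $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$ by Lagrangian relaxation. Gupta, Hajiaghayi, Nagarajan and Ravi later obtained a better ratio with a simpler proof. Both proofs pass through a minimum-density subproblem and rely on a constant-factor approximation for k-MST.

We give a short, self-contained proof of the Segev–Segev theorem, with the ratio $8\min\{n^{2/3},\sqrt d\}$. The algorithm is deterministic and uses only sorting, spanning forests and shortest paths. Better ratios are known, so the contribution is the simplicity of the proof.

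## 1 Introduction

The input to the *k-Steiner forest* problem is an undirected graph $G=(V,E)$ on $n$ vertices, non-negative edge costs $c$, a collection $\mathcal D=\{(s_1,t_1),\dots,(s_d,t_d)\}$ of *demands*, and an integer $1\le k\le d$. A subgraph *connects* $(s_i,t_i)$ if $s_i$ and $t_i$ lie in the same component, and it is *feasible* if it connects at least $k$ demands. We assume that $G$ itself is feasible, and look for a feasible forest of minimum cost.

Hajiaghayi and Jain [10] introduced the problem and tied its approximability to that of dense k-subgraph. Segev and Segev [11] then gave a polynomial-time $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$-approximation. They build low-density trees by repeated calls to a k-MST algorithm and feed these trees to a greedy prize-collecting procedure. They then search for a Lagrange multiplier and merge two of the resulting solutions.

### 1.1 Results and techniques

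We prove their theorem, without the logarithmic factor, by a direct argument that invokes no other approximation algorithm.

**Theorem 1.** *In undirected graphs with non-negative edge costs, k-Steiner forest can be approximated in deterministic polynomial time within a factor of $8\min\{n^{2/3},\sqrt d\}$.*

Let $\Delta$ be an estimate of the optimal cost. Any demand that matters can be connected by a path of cost at most $\Delta$, so we can afford about $n^{2/3}$, or about $\sqrt d$, such paths. Each bound comes from one preliminary purchase after which this many paths are enough.

**Buying the cheap edges.** We can afford a spanning forest of all edges of cost at most $\Delta/n^{1/3}$. An optimal solution has at most $n^{1/3}$ costlier edges, so it links only $O(n^{2/3})$ pairs of components of this forest. We therefore link the $O(n^{2/3})$ pairs that have the most demands between them.

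**Routing through hubs.** We choose $O(\sqrt d)$ hubs and pretend that travel between hubs is free. A walk around each optimal tree shows that $k$ demands can then be served one by one, without sharing edges, at total cost $O(\sqrt d)\Delta$. Making the hub connections real takes at most one path per hub.

### 1.2 Related work

The closest work, and the simplest earlier proof that we know of, is by Gupta, Hajiaghayi, Nagarajan and Ravi [8]. For distinct demands they achieve the stronger ratio $O(\min\{\sqrt n,\sqrt k\})$. Their $O(\sqrt n)$ algorithm alone implies the theorem of [11]. It passes to a minimum-ratio problem, guesses four parameters of an optimal tree, balances two procedures, and returns to the original problem through a greedy covering analysis. Both procedures call Garg's primal-dual 2-approximation for k-MST [7], itself a substantial result. Our proof of Theorem 1 guesses one number and needs no ratio problem, covering analysis or k-MST algorithm.

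An $\tilde O(k^{2/3})$ ratio follows from the work of Charikar et al. [2]. Dinitz, Kortsarz and Nutov [4] obtained $n^{0.448}$ for unit costs. For general costs, Chlamtáč [3] recently obtained $n^{0.3+\varepsilon}$, and Zhao and Xiao [13] obtained $O(n^{1/4}\log^{12}n)$. These last two algorithms are randomized, use tree embeddings, and are considerably more involved.

The individual tools used below are known.

- Estimating the optimum and discarding distant demands is done in [8, 11].
- Contracting very cheap edges is standard preprocessing (see, e.g., [3]). We use a much higher threshold, in order to make the optimal solution small. Clustering also plays a role in [4].
- Our hubs form a *density net* in the sense of Chan, Dinitz and Gupta [1], and Lemma 4 is their construction. A similar greedy rule is used for facility location [12].
- Attaching terminals to a few hubs is familiar from rent-or-buy network design [9]. Charging the attachments to a tour of the optimal tree resembles the core detouring of Eisenbrand et al. [5, 6]. Zhao and Xiao [13] also move endpoints to common nearby points and average over cyclic windows of a tour.

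### 1.3 Notation

We write $c(F)$ for the total edge cost of a subgraph $F$, and fix an optimal forest $F^*$, of cost $\mathrm{OPT}$. Shortest-path distance in $G$ is denoted by $\operatorname{dist}$, and $\operatorname{dist}(v,H)=\min_{h\in H}\operatorname{dist}(v,h)$. We let $P_i$ be a shortest $s_i$-$t_i$ path. Our algorithms *buy* edges and return a spanning forest of the purchased subgraph, which connects the same demands at no greater cost.

## 2 Two Budgeted Algorithms

Call a number $\Delta$ a *valid budget* if $\mathrm{OPT}\le\Delta$ and $\operatorname{dist}(s_i,t_i)\le\Delta$ for every demand. In this section a valid budget is assumed to be given. Section 3 removes the assumption.

### 2.1 The $n^{2/3}$-dependent bound

**Theorem 2.** *Given a valid budget $\Delta$, a feasible forest of cost at most $3n^{2/3}\Delta$ can be found in polynomial time.*

**The algorithm.** An edge is *cheap* if it costs at most $\Delta/n^{1/3}$, and *expensive* otherwise. The components of the graph formed by $V$ and the cheap edges are called *clusters*.

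1. Buy a spanning tree of cheap edges in every cluster.
2. Partition the demands whose endpoints lie in different clusters into *groups*, according to the unordered pair of clusters containing their endpoints.
3. Select the $\lfloor 2n^{2/3}\rfloor$ largest groups, or all groups if there are fewer. Buy $P_i$ for one demand $(s_i,t_i)$ in each selected group.

**Proof of Theorem 2.** Step 1 buys fewer than $n$ cheap edges, at cost at most $n^{2/3}\Delta$. Step 3 costs at most $2n^{2/3}\Delta$.

The purchased edges connect every demand that lies within one cluster, and every demand in a selected group. To prove feasibility, it therefore suffices to show that the demands that $F^*$ connects between different clusters belong to at most $2n^{2/3}$ groups. The selected groups, being the largest, then contain at least as many demands.

Since $c(F^*)\le\Delta$, the forest $F^*$ has at most $n^{1/3}$ expensive edges, and these touch at most $2n^{1/3}$ clusters. A path can enter or leave a cluster only along an expensive edge. Hence, whenever $F^*$ connects a demand between two different clusters, both clusters are touched. There are at most $(2n^{1/3})^2/2=2n^{2/3}$ pairs of touched clusters. ∎

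### 2.2 The $\sqrt d$-dependent bound

**Theorem 3.** *Given a valid budget $\Delta$, a feasible forest of cost at most $4\sqrt d\cdot\mathrm{OPT}+2\sqrt d\,\Delta$ can be found in polynomial time.*

**Choosing the hubs.** We regard the endpoints of the demands as $2d$ distinct *terminals*, even when several are located at the same vertex. Let $q=\lceil\sqrt d\,\rceil$. For a terminal $v$, let $N(v)$ consist of the $q$ terminals nearest to $v$, including $v$ itself, with ties broken arbitrarily. Let $r(v)$ be the largest distance from $v$ to a member of $N(v)$.

**Lemma 4.** *A set $H$ of at most $2\sqrt d$ terminals, such that $\operatorname{dist}(v,H)\le 2r(v)$ for every terminal $v$, can be found in polynomial time.*

**Proof.** Scan the terminals in non-decreasing order of $r(v)$. Add $v$ to $H$ if $N(v)$ is disjoint from $N(h)$ for every $h$ already in $H$. The sets $N(h)$ with $h\in H$ are disjoint, so $|H|\le 2d/q\le2\sqrt d$. If $v$ is not added, then $N(v)$ meets $N(h)$ for some $h\in H$ with $r(h)\le r(v)$. Hence $\operatorname{dist}(v,h)\le r(v)+r(h)\le 2r(v)$. ∎

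**The algorithm.** We call the members of $H$ *hubs*.

1. For every demand, compute
$$\operatorname{price}(i)=\min\bigl\{\operatorname{dist}(s_i,t_i),\ \operatorname{dist}(s_i,H)+\operatorname{dist}(t_i,H)\bigr\}.$$
2. Select the $k$ demands of lowest price. For each of them, buy an option that attains its price: either $P_i$, or shortest paths from $s_i$ and $t_i$ to their nearest hubs.
3. While some selected demand $(s_i,t_i)$ is unconnected, buy $P_i$.

**Analysis.** The next lemma bounds the prices of the demands connected by any one tree.

**Lemma 5.** *The demands connected by a tree $T\subseteq G$ have total price at most $4\sqrt d\cdot c(T)$.*

**Proof.** Suppose that $T$ connects $m$ demands. Each has price at most $c(T)$, which settles the case $m\le\sqrt d$.

Otherwise $m\ge q$. Take a closed walk that traverses every edge of $T$ twice, and list the terminals of these demands as $v_1,\dots,v_{2m}$ in order of first visit. With indices taken modulo $2m$,
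$$\sum_{j=1}^{2m}\operatorname{dist}(v_j,v_{j+1})\le 2c(T).$$
Since $v_j,v_{j+1},\dots,v_{j+q-1}$ are $q$ distinct terminals, one of them is at distance at least $r(v_j)$ from $v_j$. By the triangle inequality,
$$r(v_j)\le\sum_{\ell=j}^{j+q-2}\operatorname{dist}(v_\ell,v_{\ell+1}).$$
Summing over $j$ counts each consecutive distance $q-1\le\sqrt d$ times, so $\sum_j r(v_j)\le2\sqrt d\cdot c(T)$. By Lemma 4, the total price is at most
$$\sum_{j=1}^{2m}\operatorname{dist}(v_j,H)\le2\sum_{j=1}^{2m}r(v_j)\le4\sqrt d\cdot c(T).\qquad∎$$

**Proof of Theorem 3.** Step 3 ensures feasibility. Applying Lemma 5 to each tree of $F^*$ yields at least $k$ demands of total price at most $4\sqrt d\cdot\mathrm{OPT}$. Step 2 selects the $k$ lowest prices, so it costs no more than this.

If step 3 buys $P_i$, then step 2 must have joined both $s_i$ and $t_i$ to hubs. Thus $P_i$ merges two components of the purchased subgraph that each contain a hub. This can happen at most $|H|-1$ times, so step 3 costs at most $2\sqrt d\,\Delta$. ∎

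## 3 The k-Steiner Forest Algorithm

It remains to supply the budget.

**Proof of Theorem 1.** Let $L$ be the $k$-th smallest of the distances $\operatorname{dist}(s_i,t_i)$. Every feasible forest connects a demand of distance at least $L$, and the $k$ shortest paths $P_i$ together are feasible. Hence $L\le\mathrm{OPT}\le kL$.

For each $\Delta\in\{L,2L,\dots,kL\}$, run both algorithms of Section 2 on the demands of distance at most $\Delta$. Return the cheapest feasible forest found. This takes deterministic polynomial time.

Consider the smallest of these values with $\Delta\ge\mathrm{OPT}$. It satisfies $\Delta\le\mathrm{OPT}+L\le2\cdot\mathrm{OPT}$. This run retains every demand connected by $F^*$, so the optimum is unchanged, $\Delta$ is a valid budget, and at most $d$ demands remain. Theorems 2 and 3 give feasible forests of cost at most $6n^{2/3}\cdot\mathrm{OPT}$ and $8\sqrt d\cdot\mathrm{OPT}$, respectively. ∎

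## 4 Concluding Remarks

**Repeated demands.** The $n^{2/3}$ bound in [11] uses the assumption that the demands are distinct. Our proofs do not, so Theorem 1 also holds when a pair is listed several times, with $d$ counting all copies.

**If k-MST is allowed.** With the subroutine used in [8, 11], the argument of Section 2.1 also recovers the $O(\sqrt n)$ ratio of [8], still without a ratio problem or a covering analysis. This variant is not needed for Theorem 1.

Garg's algorithm [7] finds, in polynomial time, a tree that contains a given root and at least a given number of vertices, at no more than twice the minimum cost. It extends to vertex profits $p(v)\in\{0,\dots,d\}$ and an integer profit quota $Q$: attach $(n+1)p(v)$ zero-cost leaves to each vertex $v$, and ask for $(n+1)Q$ vertices.

Given a valid budget $\Delta$, perform step 1 of Section 2.1 with the threshold $\Delta/\sqrt n$, and contract the clusters. For each cluster $C$, proceed as in the high-degree procedure of [8]:

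- Give $C$ profit zero, and give every other cluster $C'$ the profit $|\{i:s_i\in C,\ t_i\in C'\}|$.
- Run Garg's algorithm with root $C$ for every attainable quota in $\{0,\dots,d\}$.
- Let $T_C$ be the most profitable output of cost at most $2\Delta$.

Buy the $\lfloor2\sqrt n\rfloor$ most profitable trees $T_C$, or all of them if there are fewer. The total cost is at most $\sqrt n\,\Delta+4\sqrt n\,\Delta$.

For feasibility, let $k_C$ count the demands with $s_i\in C$ and $t_i\notin C$ that $F^*$ connects. After contraction, $F^*$ contains a tree through $C$ with profit at least $k_C$ and cost at most $\Delta$, so $T_C$ has profit at least $k_C$. As in Theorem 2, we have $k_C>0$ for at most $2\sqrt n$ clusters. No demand counts for two roots, so the purchased trees connect at least $\sum_C k_C$ demands between clusters. The demands within clusters are connected by step 1.

Choosing $\Delta$ as in Section 3 gives the ratio $10\sqrt n$. Replacing $G$ by the shortest-path metric on the at most $2d$ demand endpoints at most doubles the optimum, as one sees by shortcutting a walk around each optimal tree. Hence the same variant also gives $O(\sqrt d)$.
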